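# The Price of Privacy in Binary Regression with Gaussian Covariates: Direction and Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Milionis, Kalavasis, Fotakis and Ioannidis privately estimate the coefficient vector $\beta\in\mathbb R^d$ of a Gaussian binary regression model, up to a scaling factor $k$ that comes from Stein's lemma. We prove two lower bounds for this model. Both hold for identity covariance and $\delta\le\epsilon/\sqrt d$, even if only the labels are private.

First, for every monotone link, estimating the direction of $\beta$ to sufficiently small error $\alpha$ takes $\Omega(d/(\lambda\alpha\epsilon))$ samples, where $\lambda=k\|\beta\|$. This is tight when $\epsilon\le\lambda\alpha$. For logistic regression with known $\|\beta\|\in[1,\infty]$, which includes noiseless halfspaces, we obtain the tight bound $\Theta(d/(\|\beta\|\alpha^2)+d/(\alpha\epsilon))$ for all $\epsilon\le1$.

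Second, for symmetric links of finite nonzero variance, estimating $\|\beta\|\in[B,2B]$ to relative error $\alpha\le1/4$ from $n\ge d$ samples requires $n=\Omega(B/(\alpha\epsilon)+B\sqrt{d/(\alpha\epsilon)})$. For large $B$ and $\epsilon\le\min\{\alpha,d^{-1/2}\}$, this is tight up to an additive $O(d)$. The matching estimators satisfy pure differential privacy and are not claimed to be efficient.

## 1 Introduction

Least squares solves binary regression under Gaussian covariates without knowing the link. If $\Pr[y=1\mid x]=f(\langle\beta,x\rangle)$, the population least squares solution is $k\beta$, where $k=2\,\mathbb Ef'(\langle\beta,x\rangle)$ (Brillinger, 1982). Milionis et al. (2022) made this estimator differentially private. At identity covariance, writing $\lambda=k\|\beta\|$, their guarantee gives the direction of $\beta$ to error $\alpha$ from

$$\widetilde O\Big(\frac{d}{\lambda^2\alpha^2}+\frac{d^{3/2}}{\lambda\alpha\epsilon}\Big)\tag{1}$$

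samples. They list lower bounds as future work.

Later algorithms for private least squares reduced $d^{3/2}$ to $d$. Two features of the guarantee remain unexplained. One is the factor $1/(\lambda\alpha)$. Without privacy, least squares is wasteful for sharp links: it uses $d/\alpha^2$ samples on noiseless halfspaces, where $d/\alpha$ suffice. An algorithm tailored to the link might save on the privacy term as well. The other is the unknown scale. A classifier does not need $\|\beta\|$, but a predicted probability does.

### 1.1 Contributions

**Question 1.** *Is there a link for which the privacy cost falls below $d/(\lambda\alpha\epsilon)$? What does it cost to learn the missing scale privately?*

In the following statements the covariance is the identity, $d\ge9$, $\epsilon\le1$ and $\delta\le\epsilon/\sqrt d$. The lower bounds allow the algorithm to know the link and to treat all covariates as public.

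**Informal Theorem 1.** *For every monotone link and all sufficiently small $\alpha$, estimating the direction takes $\Omega(d/(\lambda\alpha\epsilon))$ samples, with a universal constant. A single $\epsilon$-DP estimator, which does not know the link, attains this bound whenever $\epsilon\le\lambda\alpha$.*

So there is no link for which the privacy term of (1) can be improved by more than $\sqrt d$ and logarithms. For the two main examples of Milionis et al., we determine the rate at every privacy level.

**Informal Theorem 2.** *For logistic regression with known $b=\|\beta\|\in[1,\infty]$ and small $\alpha$, the sample complexity of the direction is $\Theta(d/(b\alpha^2)+d/(\alpha\epsilon))$. The case $b=\infty$ is that of linearly separable data.*

Increasing $b$ thus reduces the sampling cost and leaves the order of the privacy cost unchanged. The scale behaves differently. Although it is a single number, its privacy cost grows with the dimension.

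**Informal Theorem 3.** *Fix a symmetric link of finite nonzero variance. Estimating $\|\beta\|\in[B,2B]$ to relative error $\alpha\le1/4$ from $n\ge d$ samples requires $n=\Omega\big(B/(\alpha\epsilon)+B\sqrt{d/(\alpha\epsilon)}\big)$. For large $B$ and $\epsilon\le\min\{\alpha,d^{-1/2}\}$, an $\epsilon$-DP estimator attains this bound up to an additive $O(d)$.*

## 2 Related Work

**Private Regression.** Liu, Kong and Oh (2022), Varshney, Thakurta and Jain (2022) and Brown et al. (2024) give private linear regression algorithms with sample size nearly linear in $d$. Asi, Duchi and Talwar (2025) and Brown et al. (2026) study private estimation of a single parameter. Hung (2026) studies private signal detection in regression, whereas our scale problem compares two strong signals.

**Lower Bounds under Privacy.** The closest work is the score attack of Cai, Wang and Zhang (2023), which builds on fingerprinting (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015). It gives $\Omega(d/(\alpha\epsilon))$ for regular generalized linear models. Its general form divides by the square root of the Fisher information. For the logistic direction with $b\ge1$ this yields $d/(\sqrt b\,\alpha\epsilon)$, which vanishes for halfspaces. It also uses the privacy of the covariates. Our $\lambda$ is an $L_1$ norm of the score, the kind of information that Duchi and Ruan (2024) identified for local privacy.

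Chaudhuri and Hsu (2011) prove packing lower bounds for pure label privacy. Packing arguments need $\delta$ exponentially small in $d$. We know of no earlier $\Omega(d/(\alpha\epsilon))$ bound for noiseless Gaussian halfspaces at polynomially small $\delta$. Our scale bound uses the coupling method of Acharya, Sun and Zhang (2018). Narayanan (2022) found dimension-dependent privacy costs in Gaussian mean testing.

**Binary Regression without Privacy.** Hsu and Mazumdar (2024) determine the sample complexity of the logistic direction up to logarithms. Chardon, Lerasle and Mourtada (2024) show that, for large $b$, the maximum likelihood estimator exists only from about $bd$ samples on. Sur and Candès (2019) and Kong and Valiant (2018) estimate the signal strength. Chen and Mazumdar (2026) prove a lower bound of order $\sqrt{B^3/n}$ on the error in $\|\beta\|$. That bound holds with a known direction, and so does not involve $d$.

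## 3 Preliminaries

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z,G$ for independent standard normals. The uniform law on $S^{d-1}$ is $\mathsf U$, and $\nu[g]$ denotes $\int g\,d\nu$. Constants $c,C>0$ are universal and may change between lines; $c_f,C_f$ depend only on $f$. Throughout, $d\ge9$ and $0<\epsilon\le1$.

**Differential Privacy.** An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two datasets that differ in one record satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$ (Dwork et al., 2006). It is *label-DP* if this is required only for datasets that differ in one label. Every DP algorithm is label-DP.

**Fact 1.** *Such $P,Q$ are within $\epsilon+\delta$ in total variation. If $|g|\le K$, then*
$$|P[g]-Q[g]|\le2\epsilon\min\{P[|g|],Q[|g|]\}+2\delta K.$$

For the second claim, integrate the definition over the level sets of the positive and negative parts of $g$.

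**Two Integrals.** Let $\psi$ be the angle to a fixed unit vector. Under $\mathsf U$ it has density proportional to $\sin^{d-2}\psi$. Concavity of the sine gives, for $K\ge1$ and $g\ge0$,

$$\mathsf U[g(\psi)]\le K^{d-1}\,\mathsf U[g(K\psi)].\tag{2}$$

We also use the Gaussian integral

$$\mathbb E\exp\Big(-\frac{(sZ-t)^2}{2\rho^2}\Big)=\frac{\rho}{\sqrt{s^2+\rho^2}}\exp\Big(-\frac{t^2}{2(s^2+\rho^2)}\Big).\tag{3}$$

## 4 Problem Formulation

**Assumption 1.** The records $(x_i,y_i)$, $i\le n$, are independent, with $x_i\sim\mathcal N(0,I_d)$ and $y_i=\operatorname{sgn}(\langle u,x_i\rangle-T_i)$. Here $u$ is an unknown unit vector. The unobserved threshold $T_i$ is independent of $x_i$ and has distribution function $F$, which we call the link.

Thus $\Pr[y=1\mid x]=F(\langle u,x\rangle)$, and $F$ need not be continuous. Define

$$\lambda=2\,\mathbb E\varphi(T)\in(0,1),\qquad L=\log(e/\lambda),\qquad p=\mathbb E\,|\Phi(T)-\tfrac12|.$$

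The *noise rate* $p$ is the probability that $y\ne\operatorname{sgn}\langle u,x\rangle$. The link is *symmetric* if $T$ and $-T$ have the same law.

The model of Milionis et al. at identity covariance has $\beta=bu$ and $F(t)=f(bt)$. Then $\lambda=2\,\mathbb EF'(Z)=kb$, where we omit their finite-sample factor $n/(n-d-1)$ from $k$. Noiseless halfspaces have $T=0$.

**Direction.** An algorithm *estimates the direction to error $\alpha$* if, for every $u$, it outputs a unit vector with $\|\hat u-u\|\le\alpha$ with probability at least $2/3$.

**Assumption 2.** In addition, $T=\xi/b$ with $b\in[B,2B]$ unknown. The variable $\xi$ is symmetric, has a known distribution function $f$, and satisfies $0<\sigma^2=\mathbb E\xi^2<\infty$.

This covers logistic and probit regression.

**Scale.** An algorithm *estimates the scale to error $\alpha$* if, for every $u$ and $b$, its output satisfies $|\hat b-b|\le\alpha b$ with probability at least $2/3$. Any estimator with $\|\hat\beta-\beta\|\le\alpha\|\beta\|$ provides such a $\hat b$.

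## 5 Main Results

### 5.1 Direction

**Theorem 1** (Lower Bound for Every Link). *Under Assumption 1, let $\alpha\le1/20$, $\alpha\epsilon\le1/(5\sqrt L)$ and $\delta\le\epsilon/\sqrt d$. Every $(\epsilon,\delta)$-label-DP algorithm that estimates the direction to error $\alpha$, even one designed for $F$, has*
$$n\ge\frac{c\,d}{\lambda\alpha\epsilon}.$$

The matching estimator applies the exponential mechanism (McSherry and Talwar, 2007) to a variant of regression depth (Rousseeuw and Hubert, 1999).

> **Algorithm 1.** For $w\in S^{d-1}$, let $S(w)$ be the maximum of $\sum_iy_i\operatorname{sgn}\langle a,x_i\rangle$ over unit vectors $a$ with $\langle a,w\rangle\le0$. Output $\hat u$ with density proportional to $e^{-\epsilon S(w)/4}$ with respect to $\mathsf U$.

**Theorem 2** (Upper Bounds for the Direction). *Under Assumption 1:*

*(a) Algorithm 1 is $\epsilon$-DP. It estimates the direction to error $\alpha\le1/(4L)$ if $n\ge C\big(\frac d{\lambda^2\alpha^2}+\frac d{\lambda\alpha\epsilon}\big)$.*

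*(b) Given an upper bound $p\le c$ on the noise rate, an $\epsilon$-DP algorithm estimates the direction to error $\alpha\le c$ if $n\ge C\big(\frac{dp}{\alpha^2}+\frac d{\alpha\epsilon}\big)$.*

**Corollary 3** (Logistic Regression and Halfspaces). *For the logistic link with known $b\in[1,\infty]$, $\alpha\le c$ and $0\le\delta\le\epsilon/\sqrt d$, the sample complexity of the direction, under either DP or label-DP, is*
$$\Theta\Big(\frac d{b\alpha^2}+\frac d{\alpha\epsilon}\Big).$$

### 5.2 Scale

We first determine how many labels must change to turn data from one link into data from another. For symmetric links $F_0,F_1$, let $P_0,P_1$ be the laws of the dataset when $u\sim\mathsf U$. Set

$$W(\theta)=n\int_{\mathbb R}|F_0(t)-F_1(t)|\,\min\{1,|t|/\theta\}\,\varphi(t)\,dt.$$

If $u$ were fixed, the answer would be this integral without the minimum. We also need the statistic

$$\Gamma=-\log\mathsf U\big[e^{-\operatorname{err}(w)}\big],\qquad\operatorname{err}(w)=\#\{i:y_i\langle w,x_i\rangle\le0\},$$

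which changes by at most $1$ when a record is replaced.

**Theorem 4** (Distance between Two Links). *Let $n\ge d$.*

*(a) Some coupling of $P_0$ and $P_1$ keeps all covariates and changes at most $C\,W(d/n)$ labels in expectation.*

*(b) Suppose that $F_0\le F_1$ on $(0,\infty)$, that $F_0$ has noise rate $p$, and that $\theta=p+d/n\le c$. Then $P_0[\Gamma]-P_1[\Gamma]\ge c\,W(\theta)-1$. Hence every coupling changes at least this many records in expectation.*

The two parts match, up to constants, when $np=O(d)$. Part (b) suggests an estimator.

> **Algorithm 2.** Release $\widetilde\Gamma=\Gamma+\mathrm{Lap}(1/\epsilon)$. Output a value $\hat b\in[B,2B]$ that minimizes $|\widetilde\Gamma-\mathbb E_{\hat b}\Gamma|$. By rotation invariance, $\mathbb E_b\Gamma$ does not depend on $u$.

**Theorem 5** (Privacy Cost of the Scale). *Under Assumption 2, let $\alpha\le1/4$.*

*(a) If $\delta\le\epsilon$ and an $(\epsilon,\delta)$-label-DP algorithm estimates the scale to error $\alpha$ from $n\ge d$ samples, then*
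$$n\ge\frac{cB}{\sigma}\Big(\frac1{\alpha\epsilon}+\sqrt{\frac d{\alpha\epsilon}}\Big).$$

*(b) Algorithm 2 is $\epsilon$-DP. For $B\ge C_f$, it estimates the scale to error $\alpha$ if*
$$n\ge Cd+C_fB\Big(\frac1{\alpha\epsilon}+\sqrt{\frac d{\alpha\epsilon}}+\frac1{\alpha^2}+\frac{d^{3/4}}{\sqrt\alpha}\Big).$$

The last two terms come from sampling error. They are dominated by the first two when $\epsilon\le\min\{\alpha,d^{-1/2}\}$. For example, take $\alpha=1/4$, $\epsilon=d^{-3/4}$ and $B\ge d$, with $d$ large. The scale then costs $\Theta(Bd^{7/8})$ samples. A two-point argument with a fixed direction gives only $\Omega(B/\epsilon)=\Omega(Bd^{3/4})$.

## 6 Technical Overview

Both lower bounds rest on Lemma 6. It shows that, given all the other records, the posterior density of $\langle u,x_i\rangle$ is regular at resolution $d/(n\lambda)$. This holds even when the link is discontinuous. Binary labels carry too little information to bring two posterior draws much closer than this distance, and a Gaussian projection of such a spread-out measure has a regular density. The second step adapts the energy method for projections (Kaufman, 1968).

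### 6.1 Theorem 1: Proof Sketch

Integration by parts on the sphere shows that an accurate estimator must respond to label flips. Record $i$ enters with weight $F'(\langle u,x_i\rangle)$, whose mean is $\lambda/2$. Privacy limits its response to about $\epsilon|\langle\hat u-u,x_i\rangle|$.

If $x_i$ were private, we could resample it, and this would be about $\epsilon\alpha$. With public covariates the estimator may align its error with chosen records, and the worst-case bound loses a factor $\sqrt d$. Lemma 6 shows that the weights are in effect spread over at least order $d$ records. No vector aligns with that many Gaussian vectors at once.

### 6.2 Theorem 5: Proof Sketch

We switch the link one record at a time. The difference of two symmetric links is odd, so it cancels against a posterior density that is nearly constant around zero. For $n\le Bd$, this reduces the number of changed labels from $\alpha n/B$ to $\alpha n^2/(B^2d)$. A private algorithm needs this number to be at least of order $1/\epsilon$. Conversely, a leave-one-out calculation shows that the mean of $\Gamma$ moves by the same amount.

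## 7 Conclusion

Stein's scaling factor entered private binary regression through the analysis of one estimator. It also lower bounds the privacy cost of the direction for every estimator and every monotone link. Learning the scale has a separate privacy cost, which grows with both the signal strength and the dimension.

### 7.1 Limitations

Our lower bounds apply to any covariance class containing the identity. Our upper bounds assume identity covariance, and we do not bound their running time. For general links, we prove tightness for the direction only when $\epsilon\le\lambda\alpha$ and $\alpha\le1/(20L)$. For the scale, we prove tightness only for large $B$ and $\epsilon\le\min\{\alpha,d^{-1/2}\}$, up to an additive $O(d)$.

## Appendix A: Regularity of the Posterior

In this appendix, $\lambda\in(0,1]$ is any number and $L=\log(e/\lambda)$. The thresholds are independent and may have different laws, each with $2\,\mathbb E\varphi(T_j)\le\lambda$. Fix $r>0$ with

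$$r\le1/(4\sqrt L),\qquad n\lambda r\le d.\tag{4}$$

Draw $v\sim\mathsf U$. Then draw $u$ from $\mathsf U_v$, the uniform law on the cap of angular radius $r$ around $v$. Marginally, $u\sim\mathsf U$.

Let $\mathcal D_i=(v,(x_j,T_j,y_j)_{j\ne i})$, and let $\nu_i$ be the law of $u$ given $\mathcal D_i$. It is $\mathsf U_v$ conditioned on producing the labels in $\mathcal D_i$. Define

$$q_i(t)=\liminf_{\ell\to\infty}\frac\ell2\,\nu_i\{w:|\langle w,x_i\rangle-t|\le1/\ell\},\qquad\omega_i=\exp\Big(-\frac{(\langle v,x_i\rangle-T_i)^2}{8r^2}\Big).$$

By Lebesgue differentiation, $q_i$ is a density of $\langle u,x_i\rangle$ given $(\mathcal D_i,x_i)$. For almost every $t$, the lower limit is almost surely a limit.

**Lemma 6** (Posterior Regularity). *Under (4):*

*(a) $\mathbb E\,\omega_i\le4\lambda r$.*

*(b) $\mathbb E[q_i(T_i)^2/\omega_i]\le C\lambda/r$.*

*(c) $\mathbb E|q_i(t)-q_i(-t)|\le C\min\{1,t/r\}\varphi(t)$ for almost every $t>0$.*

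*Proof.* Jensen's inequality and (4) give

$$\mathbb E\,e^{-(1-4r^2)T_j^2/2}\le\big(\lambda\sqrt{\pi/2}\big)^{1-4r^2}\le2\lambda.\tag{5}$$

Part (a) follows from (3) with $s=1$ and $\rho=2r$.

**Step 1: the labels carry little information.** Let $E_j$ be the event that $y_j\ne\operatorname{sgn}(\langle v,x_j\rangle-T_j)$. Fix $u$ and $v$ at angle $\tau\le r$. We can write $\langle u,x_j\rangle$ and $\langle v,x_j\rangle$ as $Z\cos\frac\tau2\pm G\sin\frac\tau2$. On $E_j$ the threshold lies between these two numbers. Hence $|Z\cos\frac\tau2-T_j|\le r|G|/2$ and $|\langle v,x_j\rangle-T_j|\le r|G|$, so

$$\frac{\mathbf 1_{E_j}}{\omega_j}\le e^{G^2/4}\exp\Big(-\frac{(Z\cos\frac\tau2-T_j)^2}{2r^2}\Big).$$

Since $1\le\cos^2\frac\tau2+r^2\le1+r^2$, equations (3) and (5) bound the expectation by $2\sqrt2\lambda r$.

Given $v$ and $(x_j,T_j)_{j\ne i}$, let $P$ be the law of $y_{-i}$. Let $Q=\prod_{j\ne i}Q_j$, where $Q_j$ flips $\operatorname{sgn}(\langle v,x_j\rangle-T_j)$ with probability $\omega_j/2$. Then

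$$1/Q_j(y_j)\le1+\omega_j+2\cdot\mathbf 1_{E_j}/\omega_j.$$

Given $(u,v)$, these factors are independent, and each has mean at most $1+10\lambda r$. By Cauchy–Schwarz and Jensen,

$$\mathbb E\,P(y_{-i})^{-1/2}=\mathbb E\sum_{y'}\sqrt{P(y')}\le\big(\mathbb E[1/Q(y_{-i})]\big)^{1/2}\le e^{5d}.$$

**Step 2: posterior draws are far apart.** Draw $w,w'$ independently from $\nu_i$, and let $\psi\le2r$ be their angle. For $\eta\le1$, a cap of radius $\eta r$ has $\mathsf U_v$-mass at most $(2\eta)^{d-1}$, because $\tau/2\le\sin\tau\le\tau$ on $[0,r]$. Its $\nu_i$-mass is therefore at most $\min\{1,(2\eta)^{d-1}/P(y_{-i})\}$. Using $\min\{1,z\}\le\sqrt z$,

$$\Pr[\psi\le\eta r]\le(2\eta)^{(d-1)/2}e^{5d}\le(C\eta)^{(d-1)/2}.$$

As $d\ge9$, this probability is at most $(C\eta)^4$. Consequently

$$\mathbb E\psi^{-1}\le C/r,\qquad\mathbb E\psi^{-3}\le C/r^3.\tag{6}$$

**Step 3: second moments of the density.** Let $m_\pm=(w\pm w')/\|w\pm w'\|$. These vectors are orthonormal, with $\langle v,m_+\rangle\ge\cos r$ and hence $|\langle v,m_-\rangle|\le r$. The distance $\zeta$ from $v$ to their span is at most $r$. The conditions $\langle w,x_i\rangle=t$ and $\langle w',x_i\rangle=t'$ say that $\langle m_\pm,x_i\rangle=A_\pm$, where

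$$A_+=\frac{t+t'}{2\cos(\psi/2)},\qquad A_-=\frac{t-t'}{2\sin(\psi/2)}.$$

So the joint density of $(\langle w,x_i\rangle,\langle w',x_i\rangle)$, weighted by $g(\langle v,x_i\rangle)$, is

$$K_g(t,t')=\frac{\varphi(A_+)\varphi(A_-)}{\sin\psi}\;\mathbb E_G\,g\big(\langle v,m_+\rangle A_++\langle v,m_-\rangle A_-+\zeta G\big).$$

Multiply two of the window averages that define $q_i$, and weight the product by $g(\langle v,x_i\rangle)$. By Fubini, its expectation is the average of $\mathbb EK_g$ over the product of the windows. For both weights used below, $K_g$ is continuous and $\psi K_g$ is locally bounded in $(t,t')$, uniformly in $w,w',v$. By (6), dominated convergence and Fatou's lemma, the weighted second moments of $q_i$ below are at most the corresponding combinations of $\mathbb EK_g$.

**Part (b).** Fix $t$, and take $g(z)=e^{(z-t)^2/(8r^2)}$ and $t'=t$. Then $A_-=0$, $|A_+|\ge|t|$ and $|\langle v,m_+\rangle A_+-t|\le r^2|t|$. Thus

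$$K_g(t,t)\le\frac C\psi\,e^{-t^2/2}\,e^{r^2t^2/4}\,\mathbb Ee^{G^2/4}.$$

Average over $t=T_i$, which is independent of $(\mathcal D_i,x_i)$, and apply (5) and (6).

**Part (c).** Fatou's lemma gives $\mathbb Eq_i(\pm t)\le\varphi(t)$, which settles $t\ge r$. For $t<r$, take $g(z)=1+z^2/r^2$. Since $g$ is even,

$$\mathbb E\big[(q_i(t)-q_i(-t))^2g(\langle v,x_i\rangle)\big]\le2\,\mathbb E[K_g(t,t)-K_g(t,-t)].$$

Using $1+\zeta^2/r^2\le2$ and $1-e^{-z}\le z$,

$$K_g(t,t)-K_g(t,-t)\le\frac1{2\pi\sin\psi}\Big(\frac{t^2}{r^2\cos^2(\psi/2)}+\frac{t^2}{\sin^2(\psi/2)}\Big)\le\frac{Ct^2}{\psi^3}.$$

Also $\mathbb E[1/g(Z)]\le Cr$. Cauchy–Schwarz and (6) now give $\mathbb E|q_i(t)-q_i(-t)|\le Ct/r$. Finally, $\varphi(t)\ge c$ in this range. ∎

## Appendix B: Proof of Theorem 1

Adding an arbitrarily small independent Gaussian to $T$ changes $\lambda$ and the law of the dataset arbitrarily little. We may therefore assume that $F$ is smooth with bounded derivative, that the success probability is at least $0.6$, and that $r:=\alpha\epsilon\le1/(4\sqrt L)$.

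Put $N=n\lambda r$. We must show that $N\ge cd$, so assume $N\le d$. Then (4) holds. Draw $(v,u)$ as in Appendix A.

**Step 1: accuracy.** For unit vectors $u,w$ with $s=\langle u,w\rangle$, define

$$V(u,w)=\chi(s)(w-su),\qquad\chi(s)=\frac\alpha{\sqrt{\alpha^2+2-2s}}=\frac\alpha{\sqrt{\alpha^2+\|w-u\|^2}}.$$

This is a smooth tangent field in $u$, and $\|V\|\le\alpha$. Its divergence on the sphere satisfies

$$-\operatorname{div}_uV=(d-1)s\chi(s)-(1-s^2)\chi'(s)\ge\chi(s)\big((d-1)s-1\big).$$

The right side is at least $d/2$ if $\|w-u\|\le\alpha$. It is nonnegative if $s\ge1/2$, and at least $-\alpha d$ otherwise. Hence

$$\mathbb E[-\operatorname{div}_uV(u,\hat u)]\ge0.3d-\alpha d\ge d/4.$$

Let $M_i^\pm$ be the output law when $y_i$ is set to $\pm1$ and everything else is kept. For fixed covariates, the tangential gradient of the likelihood of $y$ is the projection onto $u^\perp$ of $\sum_iy_iF'(\langle u,x_i\rangle)\Pr_u(y_{-i})\,x_i$. Integrating by parts against $\mathsf U$ gives

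$$\frac d4\le\sum_i\mathbb E\Big[F'(\langle u,x_i\rangle)\,(M_i^+-M_i^-)\big[\langle V(u,\cdot),x_i\rangle\big]\Big].\tag{7}$$

**Step 2: replacing $u$ by $v$.** Write $v=u\cos\tau+u_\perp\sin\tau$, where $\tau\le r\le\alpha$ and $u_\perp$ is a unit vector orthogonal to $u$. With $s'=\langle v,w\rangle$,

$$w-su=(w-s'v)+s'(v-u)+(s'-s)u.$$

We have $\chi(s)\le2\chi(s')$, $\chi(s)\le1$, $\chi(s)\|w-u\|\le\alpha$ and $|s'-s|\le r\|w-u\|+r^2/2$. It follows that

$$|\langle V(u,w),x_i\rangle|\le2|\langle V(v,w),x_i\rangle|+\alpha R_i,\qquad R_i=|\langle u_\perp,x_i\rangle|+2r|\langle u,x_i\rangle|.\tag{8}$$

Recall that $\mathbb EF'(Z)=\lambda/2$. By (5) and the inequality $2r|T|\le e^{2r^2T^2}$,

$$\mathbb E[F'(\langle u,x_i\rangle)R_i]\le\lambda/2+\mathbb E[2r|T|\varphi(T)]\le2\lambda.$$

**Step 3: privacy.** Apply Fact 1 to each term of (7), with $K=\alpha\|x_i-\langle u,x_i\rangle u\|$. This $K$ is independent of $\langle u,x_i\rangle$ and has mean at most $\alpha\sqrt d$. The terms involving $\delta$ therefore sum to at most $\delta n\lambda\alpha\sqrt d\le N$. Together with (8), this gives

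$$\frac d4\le4\epsilon J+5N,\qquad J=\sum_i\mathbb E\Big[F'(\langle u,x_i\rangle)\min_\pm M_i^\pm\big[|\langle V(v,\cdot),x_i\rangle|\big]\Big].\tag{9}$$

**Step 4: bounding $J$.** The minimum in (9) is a function of $(\mathcal D_i,x_i)$. Given these variables, the mean of $F'(\langle u,x_i\rangle)$ is $\int F'q_i$, which is also the conditional mean of $q_i(T_i)$. We make this substitution, and then bound the minimum by its value at the true label. By Cauchy–Schwarz,

$$J\le\mathbb E\sum_iq_i(T_i)\,|\langle V(v,\hat u),x_i\rangle|\le\Big(\sum_i\mathbb E\frac{q_i(T_i)^2}{\omega_i}\Big)^{1/2}\Big(\mathbb E\sum_i\omega_i\langle V(v,\hat u),x_i\rangle^2\Big)^{1/2}.$$

The first factor is at most $\sqrt{Cn\lambda/r}$ by Lemma 6(b).

For the second, let the rows of $H$ be the projections of the $x_i$ onto $v^\perp$, and let $D=\operatorname{diag}(\sqrt{\omega_i})$. Given $v$, the matrix $H$ is standard Gaussian of size $n\times(d-1)$ and is independent of $D$. The Chevet–Gordon inequality (Vershynin, 2018) gives $\mathbb E_H\|DH\|\le\|D\|_F+\|D\|\sqrt{d-1}$. The Gaussian Poincaré inequality bounds the variance of $\|DH\|$ over $H$ by $\|D\|^2\le1$. By Lemma 6(a),

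$$\mathbb E\|DH\|^2\le2\sum_i\mathbb E\omega_i+2d\le10d.$$

The vector $V(v,\hat u)$ lies in $v^\perp$ and has norm at most $\alpha$, so the second factor is at most $\alpha\sqrt{10d}$. Since $r=\alpha\epsilon$, we obtain $\epsilon J\le C\sqrt{dN}$. Now (9) reads $d/4\le C\sqrt{dN}+5N$, and so $N\ge cd$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 3

From now on, $\psi=\psi(w)$ is the angle between $w$ and $u$.

**Lemma 7** (Gibbs Measure). *Suppose that $n$ independent records share the direction $u$ and have possibly different links, each with noise rate at most $p$. For $0<\gamma\le1$, let $\nu$ have density proportional to $e^{-\gamma\operatorname{err}}$ with respect to $\mathsf U$. Then $\mathbb E\,\nu[\psi]\le19\,(p+d/(\gamma n))$.*

*Proof.* A fixed $w$ errs on each record with probability within $p$ of $\psi/\pi$. Put $a=\gamma n/(4\pi)$. Since $1-e^{-\gamma}\ge\gamma/2$,

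$$\mathbb Ee^{-\gamma\operatorname{err}(w)}\le e^{-2a\psi+\gamma np/2},\qquad\gamma\,\mathbb E\operatorname{err}(w)\le4a\psi+\gamma np.$$

Jensen's inequality gives $a\,\nu[\psi]\le\log\mathsf U[e^{a\psi-\gamma\operatorname{err}}]-\log\mathsf U[e^{-\gamma\operatorname{err}}]$. Take expectations, using concavity of the logarithm for the first term and convexity of $g\mapsto\log\mathsf U[e^g]$ for the second. By (2),

$$a\,\mathbb E\nu[\psi]\le\tfrac32\gamma np+\log\frac{\mathsf U[e^{-a\psi}]}{\mathsf U[e^{-4a\psi}]}\le\tfrac32\gamma np+d\log4.\qquad∎$$

### C.1 Proof of Theorem 2(a)

The score $S$ has sensitivity $2$, so the algorithm is $\epsilon$-DP.

For standard normals $Z,Z'$ with correlation $\rho$, the derivative of $\mathbb E[\operatorname{sgn}(Z-t)\operatorname{sgn}Z']$ in $\rho$ is four times their joint density at $(t,0)$. The largest value of $\langle a,u\rangle$ over unit $a$ with $\langle a,w\rangle\le0$ is $\sin(\min\{\psi,\pi/2\})$. So the population version of $S(w)/n$ is

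$$\bar S(\psi)=\frac2\pi\int_0^{\min\{\psi,\pi/2\}}\mathbb E\,e^{-T^2/(2\cos^2\tau)}\,d\tau.$$

Let $\tau_0=1/(2\sqrt L)$. For $\tau\le\tau_0$ we have $\cos^{-2}\tau\le1+1/L$, and by Jensen the integrand is at least $\lambda^{1+1/L}\ge\lambda/e$. Hence

$$\tfrac15\lambda\min\{\psi,\tau_0\}\le\bar S(\psi)\le\lambda\psi.$$

Halfspaces have VC dimension $d$. So with probability $0.9$, all $w$ satisfy $|S(w)/n-\bar S(\psi)|\le C\sqrt{d/n}\le\lambda\alpha/40$ (Vershynin, 2018). On this event, the score of a point with $\psi>\alpha$ exceeds that of every point within angle $\alpha/40$ of $u$ by at least $n\lambda\min\{\psi,\tau_0\}/8$.

Consider a nonempty shell $2^j\alpha<\psi\le2^{j+1}\alpha$, where $j\ge0$. Since $\alpha\le\tau_0^2$ and $2^j\alpha\le\pi$, its points satisfy $\min\{\psi,\tau_0\}\ge2^{j/2}\alpha/2$. Comparing volumes by (2),

$$\Pr[\psi(\hat u)>\alpha]\le\sum_{j\ge0}(80\cdot2^j)^d\exp\big(-2^{j/2}n\lambda\alpha\epsilon/64\big)\le0.1$$

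once $n\lambda\alpha\epsilon\ge Cd$. The overall success probability is at least $0.8$. ∎

### C.2 Proof of Theorem 2(b)

We localize by Gaussian rejection sampling, as in Diakonikolas, Kane and Stewart (2018). Let $\rho=400(p+\alpha)\le1/2$. Using the first half of the data, draw $v$ from the measure of Lemma 7 with $\gamma=\epsilon/2$. By Markov's inequality, $\psi(v)\le\rho$ with probability at least $0.95$.

Let $A=I-(1-\rho)vv^{\mathsf T}$. Keep each record of the second half with probability $\exp(-(\rho^{-2}-1)\langle v,x\rangle^2/2)$, and replace its covariate by $A^{-1}x$. Run Algorithm 1 on the kept records to get $w$, and output $A^{-1}w/\|A^{-1}w\|$. For fixed rejection coins the score still has sensitivity $2$. The halves are disjoint, so the procedure is $\epsilon$-DP.

Each record is kept with probability $\rho$, so at least $n\rho/4$ are kept with probability $0.95$. They satisfy Assumption 1 with direction $u'=Au/\|Au\|$ and threshold $T/\|Au\|$. If $\psi(v)\le\rho$, then $\rho\le\|Au\|\le\sqrt2\rho$ and $\langle u',v\rangle\ge0.6$. Since $p\ge\frac13\mathbb E\min\{|T|,1\}$, we have $\Pr[|T|\le\rho]\ge1/2$. The new link therefore has $\lambda\ge\varphi(1)$.

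By part (a), $\|w-u'\|\le c\alpha/\rho$ with probability $0.8$, provided that

$$n\rho\ge C\big(d\rho^2/\alpha^2+d\rho/(\alpha\epsilon)\big).$$

This follows from the assumed bound on $n$. In the chart $w\mapsto w/\langle w,v\rangle-v$, the map $A^{-1}$ acts as multiplication by $\rho$. The chart is Lipschitz where $\langle w,v\rangle\ge1/2$, and its inverse is $1$-Lipschitz. So the final error is at most $\alpha$. ∎

### C.3 Proof of Corollary 3

For $b\ge1$, the logistic link has $\lambda\ge c$ and $p\le1/b$. The upper bound is Theorem 2(a) for $b\le C$ and Theorem 2(b) otherwise. Theorem 1 gives the lower bound $cd/(\alpha\epsilon)$.

For finite $b$, Hsu and Mazumdar (2024, proof of Theorem 1) show that the one-record Kullback–Leibler divergence between directions $u,u'$ is at most $b\|u-u'\|^2$. Apply Fano's inequality to $2^{d-1}$ directions that are $3\alpha$-separated and lie in a cap of radius $C\alpha$. This gives $n\ge cd/(b\alpha^2)$. ∎

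## Appendix D: Proofs of Theorems 4 and 5

Let $H_i$ be the law of the dataset when $u\sim\mathsf U$, the first $i$ records use $F_1$, and the others use $F_0$. Then $H_0=P_0$ and $H_n=P_1$. By symmetry, $F_0-F_1$ is odd almost everywhere.

### D.1 Proof of Theorem 4(a)

Use Appendix A with $\lambda=1$ and $r=d/(4n)$, which satisfy (4). The laws $H_{i-1}$ and $H_i$ have the same marginal on the covariates and $y_{-i}$. We can therefore couple them so that only $y_i$ changes, with probability

$$\mathbb E\,\big|\mathbb E[(F_0-F_1)(\langle u,x_i\rangle)\mid x_1,\dots,x_n,y_{-i}]\big|.$$

Conditioning further on $\mathcal D_i$ can only increase this quantity. So it is at most

$$\mathbb E\Big|\int(F_0-F_1)\,q_i\Big|\le\int_0^\infty|F_0(t)-F_1(t)|\;\mathbb E|q_i(t)-q_i(-t)|\,dt\le\frac{C\,W(d/n)}n,$$

by Lemma 6(c). Composing the $n$ couplings proves the claim. ∎

### D.2 Proof of Theorem 4(b)

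Both links have noise rate at most $p$. By rotation invariance we may fix $u$. Let $\Gamma_{-i}$ and $\nu$ be the statistic and the Gibbs measure with $\gamma=1$, computed without record $i$. Their law is the same under $H_{i-1}$ and $H_i$.

Write $y_ix_i=tu+h$ with $h\perp u$. Under a symmetric link $F$, the variable $t$ has density $2\varphi F$, and $h$ is an independent standard Gaussian on $u^\perp$. We have

$$\Gamma-\Gamma_{-i}=g\big(\nu\{w:t\langle w,u\rangle+\langle w,h\rangle\le0\}\big),\qquad g(z)=-\log\big(1-(1-e^{-1})z\big).\tag{10}$$

Let $\Lambda(t)$ be the mean of (10) for fixed $t$. Then

$$H_{i-1}[\Gamma]-H_i[\Gamma]=2\int_0^\infty(F_1-F_0)(t)\,\big(\Lambda(-t)-\Lambda(t)\big)\,\varphi(t)\,dt.\tag{11}$$

Let $\mathcal B=\{w:\langle w,u\rangle\le0\}$. Since $1/2\le g'\le2$ on $[0,1]$, for $t>0$ we get

$$\Lambda(-t)-\Lambda(t)\ge\tfrac12\,\mathbb E\,\nu\{w:|\langle w,h\rangle|<t\langle w,u\rangle\}-2\,\mathbb E\,\nu(\mathcal B).$$

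By Lemma 7 and Markov's inequality, $\mathbb E\,\nu\{\psi\le80\theta\}\ge1/2$. For such $w$, the probability over $h$ is $\Pr[|Z|<t\cot\psi]\ge c\min\{1,t/\theta\}$. So the first term is at least $c\min\{1,t/\theta\}$.

For the second term, we may assume $p\le0.01$. A vector in $\mathcal B$ errs on each record with probability at least $0.49$, so

$$\mathbb E\,\mathsf U[\mathbf 1_{\mathcal B}\,e^{-\operatorname{err}}]\le e^{-0.24(n-1)}.$$

The cap $\{\psi\le\pi/100\}$ has mass at least $100^{-d}$ by (2), and its vectors err with probability at most $0.02$. Jensen's inequality on this cap gives

$$\mathbb E\big[1/\mathsf U[e^{-\operatorname{err}}]\big]\le100^d\,e^{0.04(n-1)}.$$

Since $\nu(\mathcal B)\le\sqrt{\nu(\mathcal B)}$, Cauchy–Schwarz yields $\mathbb E\,\nu(\mathcal B)\le10^de^{-(n-1)/10}$. This is at most $1/n$, because $d/n\le c$. Summing (11) over $i$ gives $P_0[\Gamma]-P_1[\Gamma]\ge c\,W(\theta)-1$. ∎

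### D.3 Proof of Theorem 5

For $F_0(t)=f(bt)$ and $F_1(t)=f(b't)$ with $b<b'$, Fubini's theorem gives

$$W(\theta)=n\,\mathbb E\int_{|\xi|/b'}^{|\xi|/b}\min\{1,t/\theta\}\,\varphi(t)\,dt.\tag{12}$$

**Part (a).** Take $b=B$ and $b'=(1+3\alpha)B$. Since $(1+\alpha)b<(1-\alpha)b'$, the probabilities of $\{\hat b\le(1+\alpha)B\}$ under $P_0$ and $P_1$ differ by at least $1/3$. By Fact 1, each changed label moves this probability by at most $2\epsilon$. Theorem 4(a) and (12) give

$$\frac13\le C\epsilon\,W(d/n)\le C\epsilon\alpha\min\Big\{\frac{\sigma n}B,\ \frac{\sigma^2n^2}{B^2d}\Big\}.$$

Rearranging proves both terms of the bound.

**Part (b).** Privacy holds because $\Gamma$ has sensitivity $1$. The map $b\mapsto\mathbb E_b\Gamma$ is continuous, so $\hat b$ exists.

Let $m=d+n/B$. Every $b\in[B,2B]$ has noise rate at most $\sigma/B$. Hence $\theta\le c$ and $\theta\le C_fm/n$. In (12), restrict $|\xi|$ to a fixed compact subset of $(0,\infty)$ that has positive probability. For $B\le b<b'\le2B$ with $b'\ge(1+\alpha)b$, Theorem 4(b) then gives

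$$\mathbb E_b\Gamma-\mathbb E_{b'}\Gamma\ge c_f\,\frac{\alpha n^2}{B^2m}-1.\tag{13}$$

In (10) we have $0\le g(z)\le z\le1$. By the Efron–Stein inequality and Lemma 7,

$$\operatorname{Var}\Gamma\le\sum_i\mathbb E(\Gamma-\Gamma_{-i})^2\le n\big(p+\mathbb E\nu[\psi]/\pi\big)\le C_f\,m.$$

So with probability at least $2/3$, $|\widetilde\Gamma-\mathbb E_b\Gamma|\le C_f(\sqrt m+1/\epsilon)$. On this event, $|\mathbb E_{\hat b}\Gamma-\mathbb E_b\Gamma|$ is at most twice that bound. By (13), $\hat b$ and $b$ are then within a factor $1+\alpha$, provided that

$$\alpha n^2/B^2\ge C_f\big(m^{3/2}+m/\epsilon\big).$$

Substituting $d$ and $n/B$ in turn for $m$ gives the four terms in the statement. ∎
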